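\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title{Token-Level Scaling Laws and Sharp Context--Memory Trade-offs\\ for a Hierarchical Language Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much context and working memory it takes to generate the $n$ leaves of a broadcast process on a $d$-ary tree. Gaitonde, Koehler, Mossel, Shin and Sly proved a variance scaling law and a Gaussian kurtosis limit for one short-context generator, which emits a whole subtree at each step. They also showed that $O(\log n)$ bits of memory allow exact sampling. We prove their scaling law for \emph{token-by-token} generation, as they predicted, and strengthen the kurtosis limit to a central limit theorem. We then give lower bounds for \emph{all} generators. For Ising, Potts and coloring channels, whenever the root can be reconstructed, every sampler with context length $k$ and $S$ memory states is at total variation distance at least $1-\exp(1-cn/(kS^{\beta}))$ from the language. The optimal memory is therefore $\Theta(\log(n/k))$ bits. Without memory, linear context is necessary if and only if reconstruction is possible. For the Ising language with correlation $\rho$ and $\lambda=d\rho^2$, the required context has order $n$, $n/\log^2n$ or $n^{1/(1+2\log_d(1/\lambda))}$ according as $\lambda>1$, $\lambda=1$ or $\lambda<1$. Finally, when $0<d\rho<1$, the optimal memory of a short-context approximate sampler that knows its position drops to $\Theta(\sqrt{\log n})$ bits.
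\end{abstract}

\section{Introduction}

An autoregressive model can keep track of what it has written in two ways. It can reread recent tokens in its context window, or it can maintain a summary in a working memory, such as a reasoning trace. Both resources are costly, so one would like to know the rate at which they can be exchanged. This question has a precise answer only when the target distribution is known.

\paragraph{The broadcast language.} \citet{gkmss} proposed the following target. A uniformly random token is placed at the root of a $d$-ary tree of height $h$ and is passed down every edge through a noisy channel. The text is the sequence of $n=d^h$ leaves. They analyzed a \emph{block process}, which generates each subtree of $k=d^w$ leaves from the preceding one. For the Ising channel with $\lambda=d\rho^2>1$, their main results state that, as $w,h-w\to\infty$, the sum of the generated tokens has variance $(A+o(1))n\lambda^w$ and kurtosis $3+o(1)$. The true variance has order $n\lambda^h$. They also showed that the block process produces invalid colorings in the freezing regime, and that $O(\log(n/k))$ bits of memory suffice for exact sampling.

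\paragraph{What remains to be explained.} Actual models generate one token at a time, and \citet[Section~2]{gkmss} leave this case as an expectation. Moreover, the failure of one generator does not rule out others, and the statistics above cannot rule them out. A position-dependent model with a single token of context can reproduce the entire law of the Ising sum: it emits $+1$ until a suitable random time and $-1$ afterwards. Likewise, a constant string is always a valid coloring. Lastly, their work gives no lower bound on memory, and no result on the Ising context length when $\lambda\le1$.

\paragraph{Our analysis: sliding windows and low-rank cuts.} For token-by-token generation, we view the tokens leaving the window as a changing prior on the root of the current subtree. A martingale estimate bounds the effect of this prior uniformly in the size of the subtree. For general samplers, we cut the text along a path that has subtrees on both sides at many scales. Given the window, the joint law of the two sides has many singular values that we can bound from below. The corresponding law for a sampler has rank at most its number of memory states.

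\subsection{Summary of our results}

\paragraph{Scaling laws, one token at a time.} Theorem~\ref{thm:ising} proves the variance scaling law, to the same $1+o(1)$ precision, for the token-by-token $k$-gram. This includes the punctuated tokenization used in the experiments of \citet{gkmss}. The normalized sum converges to a Gaussian in distribution and in every moment. Theorem~\ref{thm:coloring} shows that, under freezing, the same generator yields a valid coloring with probability at most $e^{-cn/k}$.

\paragraph{Lower bounds for every sampler.} Our main result, Theorem~\ref{thm:main}, is a single inequality for all context lengths, memory sizes and channel strengths. It gives the optimal prediction loss without memory up to constant factors, and identifies reconstruction as the exact condition under which linear context is needed (Theorem~\ref{thm:context}). Under reconstruction it shows that $\Theta(\log(n/k))$ bits of memory are optimal, even if total variation error $0.99$ is allowed (Theorem~\ref{thm:tradeoff}).

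\paragraph{Upper bound: less than logarithmic memory.} For $0<\rho<1/d$, we construct a sampler with error $1/n$ that uses its position and $O(\sqrt{\log n})$ further bits. This order is optimal (Theorem~\ref{thm:sqrt}).

\subsection{Related Work}

\paragraph{Hierarchical language models.} Tree models of data were used to study deep learning by \citet{mossel} and \citet{cagnetta}, and to explain power-law correlations in text by \citet{lin}. The closest work is \citet{gkmss}, from which we take the language, the tokenization and the exact depth-first sampler. More recently, \citet{wen} studied the number of rounds needed by parallel decoders for the same Ising language, which is a different resource.

\paragraph{Context, memory and rank.} \citet{sharan} bound the loss of short-window predictors by the mutual information between past and future. \citet{chen} use mutual information across a cut to bound state size from below. Bounding the number of states by a matrix rank is classical \citep{carlyle}. \citet{bbm} use a cut that crosses a tree at many levels to show that generic hierarchical tensors have tensor-train rank exponential in the depth. Our lower bound builds on these two ideas. What we add is a quantitative estimate for the broadcast law that survives conditioning on the window and approximation in Hellinger distance.

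\paragraph{Reconstruction on trees.} For the Ising channel, reconstruction is possible exactly when $\lambda>1$; see \citet{ekps} and, for the critical case on general trees, \citet{pp}. For colorings with many colors it is possible strictly below the freezing threshold \citep{slyzhang}. Our lower bounds therefore cover parameters at which freezing arguments do not apply.

\subsection{Organization}
Section~\ref{sec:model} defines the languages and the generators. Section~\ref{sec:results} states the theorems, and Section~\ref{sec:limits} lists what they leave open. The appendices contain the proofs.

\section{Broadcast Languages and Autoregressive Samplers}\label{sec:model}

\begin{defn}[Broadcast Language]
Fix $d,q\ge2$ and $\rho\ge-1/(q-1)$ with $0<|\rho|<1$. On the alphabet $\mathbb Z_q$, let
\[
\kappa(a,b)=\rho\,\one\{a=b\}+\frac{1-\rho}{q}.
\]
Give the root of the $d$-ary tree $T_{d,h}$ of height $h$ a uniform spin $\sigma_\emptyset$. Independently give each child of a vertex $v$ a spin with law $\kappa(\sigma_v,\cdot)$. The \emph{language} $P_h$ is the law of the $n=d^h$ leaf spins, read from left to right.
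\end{defn}

The \emph{Ising} language has $q=2$ and $\rho>0$, with tokens written as $\pm1$. The \emph{coloring} language has $q\ge3$ and $\rho=-1/(q-1)$. We write $\kappa>0$ when all entries of $\kappa$ are positive, which excludes only colorings. Put $\lambda=d\rho^2$, $\omega=e^{2\pi\mathrm i/q}$ and
\[
\chi_j=\E\big|\E[\omega^{\sigma_\emptyset}\mid\text{leaves of }T_{d,j}]\big|^2 .
\]
This sequence decreases to a limit $\chi_\infty$, and \emph{reconstruction} means $\chi_\infty>0$. Unless stated otherwise, constants may depend on $d,q,\rho$.

\begin{defn}[Sampler]\label{def:sampler}
For $k,S\ge1$, a \emph{$(k,S)$-sampler} starts in a random state $M_0\in[S]$. At step $t$ it draws a token and a new state $(X_t,M_t)\in\mathbb Z_q\times[S]$ from an arbitrary kernel
\[
p_t(\,\cdot\mid X_{t-k},\dots,X_{t-1},M_{t-1}),
\]
where tokens with index below $1$ are omitted. We identify the sampler with the law $Q$ of its output. Let $\mathsf m_\delta(n,k)$ be the least value of $\log_2S$ for which some $(k,S)$-sampler has $\TV(P_h,Q)\le\delta$.
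\end{defn}

The kernel may depend on $t$, so the position is free. This only strengthens our lower bounds. A reasoning model of \citet{gkmss} with context depth $w$ and memory set $\mathcal M$ is a $(2d^w,|\mathcal M|)$-sampler: reveal each block one token at a time, and update the memory at its last token.

\begin{defn}[Token-by-Token Processes]\label{def:token}
Let $k=d^w$ with $1\le w<h$.
\begin{enumerate}
\item The \emph{clocked process} draws each $X_t$ from its conditional law under $P_h$ given $X_{t-k},\dots,X_{t-1}$.
\item To punctuate a sample of $P_h$, insert a mark $\mathsf p_j$ after every leaf for which the largest subtree ending there has height $j\ge1$. Concatenate independent punctuated samples and shift by a uniform offset, obtaining a stationary sequence. The \emph{punctuated process} starts from the prompt $\mathsf p_h$. It draws each symbol from its conditional law in this sequence given the preceding $k'=d^{w-1}(d+1)$ symbols, or all preceding symbols if there are fewer. Its first $n$ leaf tokens are $X_1,\dots,X_n$.
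\end{enumerate}
\end{defn}

The clocked process minimizes $\KL(P_h\|Q)$ among $(k,1)$-samplers. The punctuated process uses the optimal predictor for the training procedure of \citet{gkmss}, and its full window holds exactly $k$ leaves.

\section{Theoretical results}\label{sec:results}

\subsection{Ising Broadcast Process}

We begin with the token-by-token form of Theorems~3.1 and~3.2 of \citet{gkmss}.

\begin{thm}\label{thm:ising}
Consider the Ising language with $\lambda>1$. For each process in Definition~\ref{def:token} there is a constant $A=A(d,\rho)\in(0,\infty)$ such that, as $w\to\infty$ and $h-w\to\infty$,
\[
\log\Big(\frac1n\Var\sum_{t=1}^nX_t\Big)=w\log(d\rho^2)+\log A+o(1).
\]
Moreover, $\sum_tX_t$ divided by its standard deviation converges to $N(0,1)$ in distribution and in every moment. This Gaussian limit also holds for the block process of \citet[Definition~2.2]{gkmss}.
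\end{thm}

No relation between the growth rates of $w$ and $h-w$ is needed. Convergence of the fourth moment is the kurtosis limit.

\subsection{Coloring Broadcast Process}

We say that \emph{freezing} holds if the probability that the leaves of $T_{d,j}$ determine the root is bounded away from zero in $j$.

\begin{thm}\label{thm:coloring}
Consider the coloring language with $d\ge q$, and suppose freezing holds. There is $c>0$ such that, for both processes in Definition~\ref{def:token}, the output extends to a proper coloring of $T_{d,h}$ with probability at most $e^{-cn/k}$.
\end{thm}

The bound of \citet{gkmss} for the block process tends to zero as $q\to\infty$. Here $q$ is fixed and the bound tends to zero for every sublinear context.

\subsection{Arbitrary Autoregressive Models}

We measure closeness by the affinity $\Aff(P,Q)=\sum_x\sqrt{P(x)Q(x)}$, which satisfies
\begin{equation}\label{eq:aff}
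\TV(P,Q)\ge1-\Aff(P,Q),\qquad\KL(P\|Q)\ge-2\log\Aff(P,Q).
\end{equation}
Set $g=1$ if $d\ge3$ and $\kappa>0$, and $g=3$ otherwise.

\begin{thm}\label{thm:main}
There is $c_0\in(0,1)$, depending only on $q$ and $\rho$, with the following property. Let $w\ge0$ and $r\ge1$ be integers with $H:=w+gr\le h-2$. Then every $(k,S)$-sampler $Q$ with $k\le d^w$ and $S<q^r$ satisfies
\[
\Aff(P_h,Q)\le\exp\Big(-\tfrac12\,d^{\,h-H-2}\,(c_0\chi_H)^{2r}\Big).
\]
\end{thm}

Without memory, the exponent is sharp up to a constant factor for every channel.

\begin{thm}\label{thm:context}
For $k=d^w$ with $0\le w\le h-5$,
\[
\min_{(k,1)\text{-samplers }Q}\KL(P_h\|Q)=\Theta\Big(\frac nk\,\chi_w^2\Big).
\]
The least total variation error tends to $1$ if $n\chi_w^2/k\to\infty$, and to $0$ if $n\chi_w^2/k\to0$. In particular, vanishing error is achievable with context $o(n)$ and no memory if and only if $\chi_\infty=0$. For the Ising language, the least error tends to $1$ if $k/k^*\to0$ and to $0$ if $k/k^*\to\infty$, where
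\[
k^*=\begin{cases}n,&\lambda>1,\\ n/\log^2n,&\lambda=1,\\ n^{1/(1+2\log_d(1/\lambda))},&\lambda<1.\end{cases}
\]
\end{thm}

Dividing by $n$ gives a scaling law for the excess next-token loss. In the three Ising regimes it has order $1/k$, $1/(k\log^2k)$ and $k^{-1-2\log_d(1/\lambda)}$.

\subsection{Autoregressive Models with Reasoning}

Under reconstruction, each bit of memory can shorten the context by only a constant factor.

\begin{thm}\label{thm:tradeoff}
Fix $\delta\in[0,1)$ and let $1\le k\le n$.
\begin{enumerate}
\item If $\chi_\infty>0$, there are $c,\beta>0$ such that every $(k,S)$-sampler satisfies
\[
\TV(P_h,Q)\ge1-\exp\Big(1-\frac{cn}{kS^\beta}\Big).
\]
Moreover, $\mathsf m_\delta(n,k)=\Theta(\log(n/k))$ as $n/k\to\infty$.
\item If $\kappa>0$ and $\lambda\ge2$, then, with $C$ depending only on $q$ and $\rho$,
\[
\Big(1-\frac C{\log d}\Big)\log_d\frac nk-O_\delta(1)\le\frac{\mathsf m_\delta(n,k)}{\log_2q}\le\Big\lceil\log_d\frac nk\Big\rceil .
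\]
\item If $\kappa>0$, $d\ge3$ and $k=d^w$, the least number of states that allows exact sampling is $q^{h-w}$.
\end{enumerate}
\end{thm}

The upper bounds come from the depth-first sampler of \citet{gkmss}. Part~2 says that, when the position is free, its leading constant is asymptotically optimal for large $d$, even among approximate samplers. For weak channels, approximate sampling is much cheaper.

\begin{thm}\label{thm:sqrt}
Fix $\delta\in(0,1)$ and let $1\le k\le d^{\sqrt h}$. For every channel, $\mathsf m_\delta(n,k)=\Omega(\sqrt{\log n})$. If $0<\rho<1/d$, then $\mathsf m_{1/n}(n,1)=O(\sqrt{\log n})$, and hence $\mathsf m_\delta(n,k)=\Theta(\sqrt{\log n})$.
\end{thm}

\section{Limitations}\label{sec:limits}
For the Ising language with $1/d\le\rho\le1/\sqrt d$ and bounded context, we only place the optimal memory for approximate sampling between the orders $\sqrt{\log n}$ and $\log n$. Our upper bounds do not charge for the position, which would take $\log_2n$ bits to store. The constant $A$ in Theorem~\ref{thm:ising} is given by a convergent series, for which we have no closed form. All results concern ideal samplers, and we make no claim about what training finds.

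\appendix

\section{Overview of the Appendix}
Appendix~\ref{app:prelim} collects standard facts. Appendix~\ref{app:token} treats token-by-token generation and proves Theorems~\ref{thm:ising} and~\ref{thm:coloring}. The remaining appendices do not depend on it. Appendix~\ref{app:main} proves Theorem~\ref{thm:main}, Appendix~\ref{app:sharp} deduces Theorems~\ref{thm:context} and~\ref{thm:tradeoff}, and Appendix~\ref{app:sqrt} proves Theorem~\ref{thm:sqrt}.

\section{Further Preliminaries}\label{app:prelim}

\subsection{Divergences and Markov Chains}
Besides \eqref{eq:aff}, we use the following inequalities \citep[Section~2.4]{tsybakov}:
\begin{equation}\label{eq:div}
\TV\le\sqrt{\KL/2},\qquad\TV\le1-\tfrac12e^{-\KL},\qquad\KL(P\|Q)\le\sum_x\frac{(P(x)-Q(x))^2}{Q(x)}.
\end{equation}
Also, $\Aff(P,Q)=1-\frac12\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$, and taking marginals cannot decrease the affinity.

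\begin{thm}[Dobrushin; see {\citealp[Theorem~1.1 and Proposition~4.1]{sv}}]\label{thm:dob}
Let $Y_1,\dots,Y_N$ be a Markov chain, each of whose transition kernels $K$ satisfies $\TV(K(x,\cdot),K(x',\cdot))\le1-\alpha$ for all $x,x'$. Let $|f|\le B$, $T=\sum_if(Y_i)$ and $V=\sum_i\Var f(Y_i)$. Then $\Var\,T\ge\alpha V/4$. Along any sequence of such chains and functions with $B^2/(\alpha^3V)\to0$, the variable $(T-\E T)/\sqrt{\Var\,T}$ converges in law to $N(0,1)$.
\end{thm}

\subsection{Broadcast Processes}
Let $P_j^a$ be the law of the leaves of $T_{d,j}$ given $\sigma_\emptyset=a$. On the support of $P_j$, put
\[
L_j^a=P_j^a/P_j\in[0,q],\qquad\mu_j^s=\E[\omega^{s\sigma_\emptyset}\mid\text{leaves}]=\frac1q\sum_b\omega^{sb}L_j^b\quad(s\in\mathbb Z_q\setminus\{0\}).
\]
Off the support, put $\mu_j^s=0$. The next lemma is standard, and we include a proof for completeness.

\begin{lem}\label{lem:chi}
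The following hold for all $j\ge0$ and $s\ne0$.
\begin{enumerate}
\item $\E[L_j^aL_j^b]=1+\chi_j(q\one\{a=b\}-1)$, $\ \E[\mu_j^s\mid\sigma_\emptyset=a]=\chi_j\omega^{sa}$, and $\E|\mu_j^s|^2=\chi_j$.
\item $\chi_0=1$ and $\rho^2\chi_j\le\chi_{j+1}\le\chi_j$.
\item $\chi_j\ge1/\sum_{i=0}^j\lambda^{-i}$.
\item For the Ising language, $\chi_j$ has order $1$, $1/(j+1)$ or $\lambda^j$ according as $\lambda>1$, $\lambda=1$ or $\lambda<1$.
\end{enumerate}
\end{lem}
\begin{proof}
1. By symmetry under permutations of the alphabet, and since $\sum_bL_j^b=q$, the first identity holds with some number $\chi'$ in place of $\chi_j$. Then $\E[\mu_j^s\mid\sigma_\emptyset=a]=\E[L_j^a\mu_j^s]=\chi'\omega^{sa}$, and so $\E|\mu_j^s|^2=\E[\omega^{-s\sigma_\emptyset}\mu_j^s]=\chi'$. Taking $s=1$ gives $\chi'=\chi_j$.

2. Both inequalities follow from Jensen's inequality. For the first, observe only the leaves below one child of the root. For the second, also observe level $j$ and use the Markov property.

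3. The sum $Z$ of $\omega^{\sigma_v}$ over the leaves has $\E[\overline{\mu_j^1}Z]=(d\rho)^j$ and $\E|Z|^2\le d^j\sum_{i=0}^j\lambda^i$. Apply Cauchy--Schwarz.

4. Consider two sets of leaves that are independent given the root, with posterior root means $x$ and $y$. Their joint law has density $1+xy$ with respect to the product of their marginals, under which $x$ and $y$ are independent and symmetric. The joint posterior mean is $m=(x+y)/(1+xy)$. Hence
\[
1-\E m^2=\E_{\rm prod}\frac{(1-x^2)(1-y^2)}{1+xy}=\E_{\rm prod}\frac{(1-x^2)(1-y^2)}{1-x^2y^2}\ge(1-\E x^2)(1-\E y^2).
\]
It follows that $\chi_{j+1}\le1-(1-\rho^2\chi_j)^d\le\lambda\chi_j-\rho^4\chi_j^2$. Thus $\chi_j\le\lambda^j$, and $1/\chi_{j+1}\ge1/\chi_j+\rho^4$ when $\lambda=1$. Part~3 gives the matching lower bounds.
\end{proof}

\section{The Token-by-Token Processes}\label{app:token}

\subsection{An Equivalent Chain of Blocks}
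Split the output into $N=d^{h-w}$ blocks $Y_1,\dots,Y_N$ of $k=d^w$ leaves. In the true language, the \emph{gap} between two adjacent blocks is the distance $\ell$ from their roots to their least common ancestor. The gap is $\infty$ between independent samples, and $\kappa^\infty$ denotes the uniform kernel.

For blocks $x,y$, let $p_t(y)$ be the posterior law of the root under $P_w$ given $y_1,\dots,y_t$. Let $\pi_t(x)$ be the posterior law of the root given $x_t,\dots,x_k$, multiplied by $\kappa^{2\ell}$. Every entry of $\pi_t(x)$ is at least $(1-\rho^2)/q$. On the support of $P_w$, define
\begin{equation}\label{eq:kernel}
K_\ell(x,y)=\prod_{t=1}^kP_w(y_t\mid y_{<t})\,\frac{\langle\pi_t(x),p_t(y)\rangle}{\langle\pi_t(x),p_{t-1}(y)\rangle}.
\end{equation}

\begin{lem}\label{lem:blocks}
Each process in Definition~\ref{def:token} can be generated by first drawing gaps $\ell_1,\dots,\ell_{N-1}$, and then drawing $Y_1\sim P_w$ and $Y_{i+1}\sim K_{\ell_i}(Y_i,\cdot)$. Each $K_\ell$ preserves $P_w$. The law of the gaps depends only on $d$ and $N$. For fixed $s$, as $N\to\infty$, the empirical law of $(\ell_i,\dots,\ell_{i+s-1})$ converges in total variation, in probability, to a probability law $\nu_s$ on $\mathbb N^s$.
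\end{lem}
\begin{proof}
Take adjacent blocks $x,y$ of the true language with gap $\ell$. Given $x_t,\dots,x_k$, the root of $y$ has law $\pi_t(x)$, so $y_1,\dots,y_{t'}$ has density $q\langle\pi_t(x),p_{t'}(y)\rangle$ with respect to its law under $P_w$. Thus the $t$th factor of \eqref{eq:kernel} is the true conditional law of $y_t$ given the preceding $k$ leaves. If $x\sim P_w$ and $y\sim K_\ell(x,\cdot)$, induction on $t$ shows that $(x_{t+1},\dots,x_k,y_1,\dots,y_t)$ has its true law. At $t=k$ this gives $y\sim P_w$.

For the clocked process, $\ell_i=1+\max\{j:d^j\text{ divides }i\}$. Each finite pattern of gaps occurs on a periodic set of indices, and gaps greater than $j$ have frequency at most $d^{-j}$. This gives $\nu_s$.

For the punctuated process, a full window contains exactly one mark $\mathsf p_j$ with $j\ge w$. It locates the block boundary and gives the gap, which is $j-w+1$ if $j<h$ and $\infty$ if $j=h$. Hence the marks inside a block are deterministic, and the leaves follow \eqref{eq:kernel}. The next boundary mark is predicted from the previous one and the current block. In the training sequence every block has law $P_w$, so this prediction depends only on the previous mark.

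The gaps therefore form a Markov chain. A gap greater than $1$ is followed by $1$. A gap of $1$ is followed by $1$ with probability $(d-2)/(d-1)$, and otherwise by a fresh draw from the true gaps greater than $1$. The law of this draw converges to $\Pr(\ell=j)=(d-1)d^{1-j}$, $j\ge2$. The ergodic theorem for the irreducible two-state chain $\one\{\ell_i>1\}$, with these independent draws attached, gives $\nu_s$.
\end{proof}

\subsection{Inconsistent Colorings}
\begin{proof}[Proof of Theorem~\ref{thm:coloring}]
Put $\varepsilon=(1-\rho^2)/q$, and let $D_t$ be the $t$th ratio in \eqref{eq:kernel}. Then $D_t\ge\varepsilon$ and $|D_t-1|\le\|p_t-p_{t-1}\|_2/\varepsilon$. Under $P_w$, the vectors $p_t$ form a martingale of norm at most $1$. The chain rule and \eqref{eq:div} give
\[
\KL\big(P_w\,\|\,K_\ell(x,\cdot)\big)\le\sum_t\E_{P_w}\frac{(D_t-1)^2}{D_t}\le\varepsilon^{-3}\sum_t\E_{P_w}\|p_t-p_{t-1}\|_2^2\le\varepsilon^{-3}.
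\]
By data processing, $P_w(E)\log(1/K_\ell(x,E))\le\varepsilon^{-3}+\log2$ for every event $E$. Let $E$ be the event that a block forces its root to have a specified color. By freezing and symmetry, $K_\ell(x,E)\ge c'>0$ uniformly in $w,\ell,x$, and likewise $P_w(E)\ge c'$.

Consider in order the $n/(dk)$ vertices of height $w+1$. Given the gaps and the earlier blocks, the first $q$ children of such a vertex are forced to take $q$ distinct colors with probability at least $(c')^q$. In that case the vertex has no available color. The output is therefore valid with probability at most $\exp(-(c')^qn/(dk))$.
\end{proof}

\subsection{Stability Under a Changing Prior}
For the rest of this appendix, the language is Ising with $\lambda>1$. Let $m_t(y)$ and $b_t(x)$ be the posterior root means given $y_1,\dots,y_t$ and given $x_t,\dots,x_k$, respectively. For $\theta\in[-\rho^2,\rho^2]^k$, define the probability law
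\[
P^\theta(y)=P_w(y)\prod_{t=1}^k\frac{1+\theta_tm_t(y)}{1+\theta_tm_{t-1}(y)}.
\]
Then $K_\ell(x,\cdot)=P^\theta$ with $\theta_t=\rho^{2\ell}b_t(x)$.

\begin{lem}\label{lem:influence}
If two partial observations of the leaves differ only within the subtree of a vertex at depth $j\ge1$, their posterior root means differ by at most $C\rho^j$.
\end{lem}
\begin{proof}
The posterior mean is $\tanh\xi_\emptyset$, where $\xi_v$ is the sum of $f(\xi_u)$ over the children $u$ of $v$, and $f(\xi)=\artanh(\rho\tanh\xi)$. Observed leaves have $\xi=\pm\infty$ and unobserved leaves have $\xi=0$. Since $|f|\le\artanh\rho$ and $f$ is $\rho$-Lipschitz, $\xi_\emptyset$ changes by at most $2\rho^{j-1}\artanh\rho$.
\end{proof}

The next estimate is the key step, because its constant does not grow with $k$.

\begin{lem}\label{lem:stable}
There are $C,w_0$ such that $\KL(P^\theta\|P^{\theta'})\le C\|\theta-\theta'\|_\infty^2$ for all $w\ge w_0$ and all $\theta,\theta'$.
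\end{lem}
\begin{proof}
Put $\eta=1-\rho^2$, $\Delta_t=m_t-m_{t-1}$ and $V_t=\E_{P_w}[\Delta_t^2\mid y_{<t}]$. Note that $\E_{P_w}[\Delta_t\mid y_{<t}]=0$. The conditional law of $y_t$ under $P^\theta$ has density
\[
1+\tau_t\Delta_t\ge\eta/2,\qquad\tau_t=\frac{\theta_t}{1+\theta_tm_{t-1}},
\]
with respect to its conditional law under $P_w$. We have $|\tau_t|\le1/\eta$ and $|\tau_t-\tau_t'|\le|\theta_t-\theta_t'|/\eta^2$. Writing $\E^\theta$ for expectation under $P^\theta$, the chain rule and \eqref{eq:div} give
\[
\KL(P^\theta\|P^{\theta'})\le2\eta^{-5}\|\theta-\theta'\|_\infty^2\,\E^\theta\sum_tV_t.
\]
To bound the last expectation, take $a=12/\eta^2$. By Lemma~\ref{lem:influence}, $a|\Delta_t|\le1$ once $w$ is large. Since $e^u\ge1+u+u^2/3$ for $u\ge-1$,
\[
\E^\theta[e^{a\Delta_t}-1\mid y_{<t}]\ge a\tau_tV_t+\frac{a^2\eta}6V_t\ge\frac a\eta V_t\ge V_t.
\]
Hence $\E^\theta e^{am_t}-\E^\theta e^{am_{t-1}}\ge e^{-a}\E^\theta V_t$. Summing over $t$ gives $\E^\theta\sum_tV_t\le e^{2a}$.
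\end{proof}

\subsection{Gaussian Limit and Variance}
Let $Z_w(y)=(d\rho)^{-w}\sum_ty_t$. Evaluated on level $w$ of an infinite broadcast tree, $Z_w$ is a martingale in $w$. Its increment is $(d\rho)^{-w}$ times a sum of $d^w$ bounded variables that are independent and centered given the previous level. The increment thus has $L^p$ norm $O_p(\lambda^{-w/2})$. So $Z_w$ converges almost surely and in every $L^p$ with $p<\infty$, and $\E Z_w^2\ge\E Z_0^2=1$.

Call a chain $Y_1,\dots,Y_N$ \emph{admissible} if $Y_1\sim P_w$ and each of its kernels preserves $P_w$ and has all rows of the form $P^\theta$.

\begin{prop}\label{prop:clt}
There are $c,C,C_p>0$ such that, for every admissible chain with $w\ge w_0$, the sum $T=\sum_iZ_w(Y_i)$ satisfies
\[
|\E Z_w(Y_i)Z_w(Y_{i+s})|\le Ce^{-cs},\qquad\Var\,T\ge cN,\qquad\|T\|_p\le C_p\sqrt N\quad(2\le p<\infty).
\]
As $N\to\infty$, $T/\sqrt{\Var\,T}$ converges in law to $N(0,1)$, uniformly over such chains.
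\end{prop}
\begin{proof}
By Lemma~\ref{lem:stable} and \eqref{eq:div}, the hypothesis of Theorem~\ref{thm:dob} holds with a constant $\alpha>0$. This gives the variance lower bound.

Let $R$ be a product of $s$ of the kernels, and let $\Pi$ be integration against $P_w$. The operator $R-\Pi$ has norm at most $2(1-\alpha)^s$ on $L^\infty(P_w)$ and at most $2$ on $L^1(P_w)$. By Riesz--Thorin interpolation, its norm on $L^p(P_w)$ is at most $2(1-\alpha)^{s/2}$ for $p\ge2$. This proves the covariance bound. It also shows that, for centered $f$, the increments of the Doob martingale of $\sum_if(Y_i)$ have $L^p$ norm at most $C\|f\|_p$. Burkholder's inequality then gives
\begin{equation}\label{eq:burk}
\Big\|\sum_if(Y_i)\Big\|_p\le C_p\sqrt N\,\|f\|_p .
\end{equation}
Finally, let $f=Z_w\one\{|Z_w|\le N^{1/4}\}$, which is centered by symmetry. Bounded fourth moments give $\|Z_w-f\|_2\to0$ uniformly in $w$. Theorem~\ref{thm:dob} applies to $f$, and by \eqref{eq:burk} the remainder contributes $o(\sqrt N)$ in $L^2$. This proves the limit along every sequence of admissible chains with $N\to\infty$, and hence uniformly.
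\end{proof}

To obtain the constant $A$, we show that individual covariances converge.

\begin{lem}\label{lem:cov}
Fix $s\ge1$ and $\boldsymbol\ell\in\mathbb N^s$. Let $Y_1\sim P_w$ and $Y_{i+1}\sim K_{\ell_i}(Y_i,\cdot)$. Then $\gamma_s^{(w)}(\boldsymbol\ell)=\E Z_w(Y_1)Z_w(Y_{s+1})$ has a limit $\gamma_s(\boldsymbol\ell)$ as $w\to\infty$.
\end{lem}
\begin{proof}
Fix $j\ge1$ and divide a block into its $d^j$ subtrees at depth $j$. Modify each kernel by replacing $b_t$ with $b_{t^*}$, where $t^*$ is the first leaf of the subtree containing $t$. Lemmas~\ref{lem:influence} and~\ref{lem:stable}, with \eqref{eq:div}, show that this changes the law of $(Y_1,\dots,Y_{s+1})$ by at most $Cs\rho^j$ in total variation, uniformly in large $w$.

In a modified kernel, the product telescopes within each subtree. The density of the modified chain with respect to $P_w^{\otimes(s+1)}$ is therefore a fixed bounded continuous function of finitely many posterior means. Each of these conditions on the leaves below a fixed set of depth-$j$ vertices.

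Realize $P_w^{\otimes(s+1)}$ as level $w$ of $s+1$ independent infinite trees. By the Markov property, each of these posterior means is unchanged if we also condition on all descendants of the observed vertices. It is thus a backward martingale in $w$, and converges almost surely. The variables $Z_w$ converge almost surely as well. So, for bounded continuous $\psi$, the expectation of $\psi(Z_w(Y_1),Z_w(Y_{s+1}))$ under the modified chain converges.

Since $j$ is arbitrary, the same expectations under the original chain form a Cauchy sequence. Its marginals are $P_w$, so the bounded fourth moments of $Z_w$ extend this to $\psi(u,v)=uv$ by truncation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ising}]
Given the gaps, the chain is admissible, $T$ is centered, and
\[
\frac1N\Var(T\mid\text{gaps})=\E Z_w^2+2\sum_{s\ge1}\frac1N\sum_{i\le N-s}\gamma_s^{(w)}(\ell_i,\dots,\ell_{i+s-1}).
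\]
By Lemmas~\ref{lem:blocks} and~\ref{lem:cov} and the bound $|\gamma_s^{(w)}|\le Ce^{-cs}$, this converges boundedly in probability to
\[
A=\lim_{w\to\infty}\E Z_w^2+2\sum_{s\ge1}\int\gamma_s\,d\nu_s .
\]
Proposition~\ref{prop:clt} gives $A>0$. Since $\sum_tX_t=(d\rho)^wT$ and $(d\rho)^{2w}N=n\lambda^w$, the variance formula follows. The Gaussian limit in Proposition~\ref{prop:clt} is uniform in the gaps, so $T/\sqrt N$ converges in law to $N(0,A)$. The $L^p$ bounds give convergence of all moments.

The block process has kernel $P_w(y)(1+a\,b_1(x)m_k(y))$, where $a\in[0,\rho^2]$ is the average of $\rho^{2\ell}$ over the gaps. This is $P^\theta$ with $\theta_t\equiv a\,b_1(x)$, and it preserves $P_w$. Proposition~\ref{prop:clt} therefore applies to it directly.
\end{proof}

\section{A Lower Bound for Every Sampler}\label{app:main}

Let $\varepsilon$ be the smallest entry of $\kappa$ if $\kappa>0$, and let $\varepsilon=(1-\rho^2)/q$ otherwise. In both cases $\varepsilon\le1/q$ and every entry of $\kappa^2$ is at least $\varepsilon$. Write $s_{\min}$ for the smallest singular value of a square matrix, and $vi$ for the $i$th child of a vertex $v$.

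Fix $w\ge0$, $r\ge1$ and $H=w+gr$. In the next two subsections, $P$ is the broadcast law on $T_{d,H}$ with any root law $\pi$ whose entries are at least $\varepsilon$.

\subsection{A Cut Through Many Scales}
Let $u_1$ be the root. For $1\le i\le r$, define
\[
v_i=u_i,\quad u_{i+1}=u_i2\qquad(g=1);\qquad\qquad v_i=u_i1,\quad u_{i+1}=v_i21\qquad(g=3).
\]
The vertex $u_{r+1}$ has height $w$. Its leaves form the \emph{window} $W$. The $i$th \emph{left subtree} is rooted at $v_i1$. The $i$th \emph{right subtree} is rooted at $u_i3$ if $g=1$, and at $u_i2$ if $g=3$. These $2r$ subtrees are disjoint. The left ones precede the window and the right ones follow it.

\begin{lem}\label{lem:spine}
Fix $z$ with $P(W=z)>0$. For $x,y\in\mathbb Z_q^r$, let
\[
G(x,y)=P(\sigma_{u_i}=x_i\text{ and }\sigma_{v_i}=y_i\text{ for all }i\le r\mid W=z).
\]
Then $s_{\min}(G)\ge(\varepsilon^2|\rho|)^r$.
\end{lem}
\begin{proof}
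Put $\zeta(b)=P(W=z\mid\sigma_{v_r}=b)/P(W=z)$. The numerator is at least $\varepsilon\sum_aP_w^a(z)$ and the denominator is at most $\sum_aP_w^a(z)$, so $\zeta\ge\varepsilon$.

If $g=1$, then $G$ is diagonal with entries $\pi(x_1)\zeta(x_r)\prod_{i<r}\kappa(x_i,x_{i+1})\ge\varepsilon^{r+1}$. If $g=3$, then
\[
G(x,y)=\pi(x_1)\,\zeta(y_r)\prod_{i\le r}\kappa(x_i,y_i)\prod_{i<r}\kappa^2(y_i,x_{i+1}).
\]
Consider operators on functions of $a\in\mathbb Z_q^r$. Let $J_i$ apply $\kappa$ in coordinate $i$. Let $D_0$ multiply by $\pi(a_1)$, let $D_r$ multiply by $\zeta(a_r)$, and for $0<i<r$ let $D_i$ multiply by $\kappa^2(a_i,a_{i+1})$. Summing over $y_r,y_{r-1},\dots,y_1$ in this order shows that
\[
G=D_0J_1D_1J_2D_2\cdots J_rD_r .
\]
Here $s_{\min}(D_i)\ge\varepsilon$. Also $s_{\min}(J_i)=|\rho|$, because $\kappa$ is symmetric with eigenvalues $1$ and $\rho$. In both cases, $s_{\min}(G)\ge\varepsilon^{r+1}|\rho|^r$.
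\end{proof}

\subsection{From Hidden Spins to Observed Tokens}

\begin{prop}\label{prop:block}
Let $c_0=\varepsilon^2|\rho|^3/(3q^2)$. If $Q$ is a $(k,S)$-sampler of length $d^H$ with $k\le d^w$ and $S<q^r$, then its affinity with the leaf law of $P$ is at most $1-\frac12(c_0\chi_H)^{2r}$.
\end{prop}
\begin{proof}
Write $\chi=\chi_H$. On the leaves of a left or right subtree of height $j$, use the test functions $\phi^0=1$ and $\phi^s=\mu_j^s/\sqrt{\chi_j}$ for $s\ne0$. Let $\E_a$ denote expectation given that the parent of this subtree has spin $a$. Lemma~\ref{lem:chi} and the bound $L_j^b\le q$ give, for $s\ne0$,
\begin{equation}\label{eq:tests}
\E_a\phi^s=\rho\sqrt{\chi_j}\,\omega^{sa},\qquad\E_a|\phi^s|^2\le q,\qquad|\phi^s|\le\chi^{-1/2}.
\end{equation}
The two inequalities also hold for $s=0$. For $s,t\in\mathbb Z_q^r$, let $\Phi_s$ be the product over $i$ of $\phi^{s_i}$ on the $i$th right subtree. Let $\Psi_t$ be the corresponding product on the left subtrees.

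Fix $z$ with $P(W=z)>0$. On leaf sequences with $W=z$, put $p=P/P(W=z)$ and $p'=Q/P(W=z)$. The measure $p'$ need not have mass one. Define
\[
B(s,t)=\sum p\,\Phi_s\Psi_t,\qquad B'(s,t)=\sum p'\,\Phi_s\Psi_t,\qquad\Delta^2=\sum\big(\sqrt{p'}-\sqrt p\big)^2 .
\]

\emph{The matrix $B$ is far from singular.} Given $W$ and the spins of all $u_i,v_i$, the $2r$ subtrees are independent, and each depends only on its parent's spin. By \eqref{eq:tests}, $B=\Lambda FGF^{\mathsf T}\Lambda'$. Here $F(s,x)=\omega^{s\cdot x}$, and $\Lambda,\Lambda'$ are diagonal with entries of modulus at least $(|\rho|\sqrt\chi)^r$. All singular values of $F$ equal $q^{r/2}\ge1$, so Lemma~\ref{lem:spine} gives $s_{\min}(B)\ge(\varepsilon^2|\rho|^3\chi)^r$.

\emph{The matrix $B'$ is singular.} The window has at least $k$ tokens. Under $Q$, the tokens before and after it are therefore independent given $W$ and the memory state at its end. Summing over that state writes $B'$ as a sum of $S<q^r$ matrices of rank at most one.

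\emph{The two matrices are close if $\Delta$ is small.} By \eqref{eq:tests} and conditional independence, $\sum p\,|\Phi_s\Psi_t|^2\le q^{2r}$ and $|\Phi_s\Psi_t|\le\chi^{-r}$. The identity
\[
p'-p=2\sqrt p\,\big(\sqrt{p'}-\sqrt p\big)+\big(\sqrt{p'}-\sqrt p\big)^2
\]
and Cauchy--Schwarz give $|B(s,t)-B'(s,t)|\le2q^r\Delta+\chi^{-r}\Delta^2$.

Together, these three facts yield
\[
(\varepsilon^2|\rho|^3\chi)^r\le\|B-B'\|_{\rm op}\le q^r\big(2q^r\Delta+\chi^{-r}\Delta^2\big).
\]
Either $\Delta>\chi^r$, or the right side is at most $3q^{2r}\Delta$. In both cases $\Delta\ge(c_0\chi)^r$. Multiplying $\Delta^2$ by $P(W=z)$ and summing over $z$ gives $\sum(\sqrt P-\sqrt Q)^2\ge(c_0\chi)^{2r}$.
\end{proof}

\subsection{Accumulating the Error}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Divide the text into the $N=d^{h-H-2}$ subtrees of height $H+2$. Fix one of them, and condition on any value of the earlier tokens that has positive probability under both $P_h$ and $Q$.

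Under $P_h$, the subtree is a broadcast process with some root law. Its leftmost grandchild therefore has a law with entries at least $\varepsilon$, and the leaves below that grandchild are the next $d^H$ tokens. Under $Q$, these tokens are generated by a $(k,S)$-sampler: fix the earlier tokens in the kernels, and draw the initial state from its conditional law. By Proposition~\ref{prop:block} and monotonicity under marginals, the two conditional laws of the subtree's leaves have affinity at most $a=1-\frac12(c_0\chi_H)^{2r}$.

In the sum defining $\Aff(P_h,Q)$, sum over the last subtree, then over the one before it, and so on. This gives $\Aff(P_h,Q)\le a^N\le\exp(-\frac12N(c_0\chi_H)^{2r})$.
\end{proof}

\section{Optimal Context and Memory}\label{app:sharp}

\subsection{Samplers Without Memory}
Generating independent blocks is already optimal up to a constant factor.

\begin{lem}\label{lem:indep}
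For $0\le w\le h$, we have $\KL\big(P_h\,\|\,P_w^{\otimes d^{h-w}}\big)\le Cd^{h-w}\chi_w^2$.
\end{lem}
\begin{proof}
Given that its parent has spin $a$, a subtree of height $j$ has leaf density $1+\rho(L_j^a-1)$ with respect to $P_j$. Let $\mathcal H_j$ be the entropy of $P_j$. By \eqref{eq:div} and Lemma~\ref{lem:chi},
\[
d\mathcal H_j-\mathcal H_{j+1}=\KL\big(P_{j+1}\|P_j^{\otimes d}\big)\le\frac1{q^2}\sum_{a,b}\Big(1+\rho^2\chi_j(q\one\{a=b\}-1)\Big)^d-1\le C\chi_j^2,
\]
because the term linear in $\chi_j$ vanishes. The divergence in the statement equals
\[
d^{h-w}\mathcal H_w-\mathcal H_h=\sum_{j=w}^{h-1}d^{h-j-1}(d\mathcal H_j-\mathcal H_{j+1}),
\]
and $\chi_j\le\chi_w$ in this sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:context}]
The law $P_w^{\otimes d^{h-w}}$ is a $(d^w,1)$-sampler, so Lemma~\ref{lem:indep} and \eqref{eq:div} give the upper bounds. For the lower bounds, take $r=1$ in Theorem~\ref{thm:main}. Since $\chi_{w+g}\ge\rho^6\chi_w$, every $(k,1)$-sampler has affinity at most $\exp(-cn\chi_w^2/k)$ with $P_h$. Now apply \eqref{eq:aff}.

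Other context lengths are handled by rounding $k$ up or down to a power of $d$. If $\chi_\infty>0$ and $k=o(n)$, then $n\chi_w^2/k\to\infty$. If $\chi_\infty=0$, then $d^{h-w}\chi_w^2\to0$ provided $h-w\to\infty$ slowly enough. The formula for $k^*$ follows from part~4 of Lemma~\ref{lem:chi}.
\end{proof}

\subsection{Samplers With Memory}
\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
We first recall the sampler of \citet[Theorem~3.4]{gkmss} in our setting. Use blocks of height $w=\lfloor\log_dk\rfloor$, and store the spins of the $h-w$ proper ancestors of the current block's root. Draw each token conditionally on the lowest stored spin and the earlier tokens of the block. On moving to the next block, keep the common ancestors and broadcast the new ones. This is an exact sampler with $q^{h-w}$ states, which proves all the upper bounds.

For part~1, put $b=d^g/(c_0\chi_\infty)^2$ and $\beta=\log_qb$. Given a $(k,S)$-sampler, take $w=\lceil\log_dk\rceil$ and $r=\lfloor\log_qS\rfloor+1$. The exponent in Theorem~\ref{thm:main} satisfies
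\[
\tfrac12d^{h-H-2}(c_0\chi_H)^{2r}\ge\tfrac12d^{h-w-2}b^{-r}\ge\frac{cn}{kS^\beta},\qquad c=\frac1{2d^3b}.
\]
If $H\le h-2$, the theorem and \eqref{eq:aff} give the stated inequality. Otherwise $cn/(kS^\beta)\le1$ and the inequality is trivial. Error at most $\delta$ thus forces
\[
\log_qS\ge\log_b(n/k)-O_\delta(1),
\]
which completes part~1.

In part~2, $\lambda\ge2$ implies $d\ge3$, so $g=1$. Lemma~\ref{lem:chi} gives $\chi_\infty\ge1/2$. Hence $b\le4d/c_0^2$, and the last display gives the claim with $C=\log(4/c_0^2)$.

Part~3 is trivial for $w=h$. For $w<h$, apply Proposition~\ref{prop:block} with $g=1$, $r=h-w$ and uniform $\pi$. It shows that $Q\ne P_h$ whenever $S<q^{h-w}$.
\end{proof}

\section{Sampling with Sublogarithmic Memory}\label{app:sqrt}

Suppose $\rho>0$. We use the standard percolation description of the broadcast process. Each edge is independently open with probability $\rho$. A child copies its parent across an open edge, and receives a fresh uniform spin otherwise. Our sampler stores an ancestor only if its spin has already been copied to a leaf.

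For $0\le t<n$, let $v_j$ be the ancestor of leaf $t+1$ at height $j$, for $1\le j\le h$. Let $F_j$ be the tree formed by $v_j$ and the subtrees of its children to the left of the path to leaf $t+1$. These trees are disjoint, and together they contain exactly the first $t$ leaves of $T_{d,h}$. Set $U_t(j)=\sigma_{v_j}$ if an open path in $F_j$ joins $v_j$ to one of these leaves, and $U_t(j)=*$ otherwise. Set $U_n=(*,\dots,*)$.

\begin{lem}\label{lem:perc}
The conditional law of $(X_{t+1},U_{t+1})$ given $(X_{\le t},U_{\le t})$ depends only on $t$ and $U_t$.
\end{lem}
\begin{proof}
Let $\mathcal F_t$ record the first $t$ leaves and the states of all edges in the trees $F_j$. These are the edges all of whose descendant leaves have index at most $t$. So $\mathcal F_t$ increases with $t$ and determines $(X_{\le t},U_{\le t})$. Let $\mathcal G_t$ record the spins $\sigma_{v_j}$, and all spins and edge states outside the trees $F_j$.

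Given $\mathcal G_t$ and the edge states, the open clusters of each $F_j$ that do not contain $v_j$ have independent uniform spins. The probability of a feasible value of $\mathcal F_t$ given $\mathcal G_t$ is therefore
\[
\prod_j\one\big\{U_t(j)\in\{*,\sigma_{v_j}\}\big\}
\]
times a factor that does not depend on $\mathcal G_t$. By Bayes' rule, the law of $\mathcal G_t$ given $\mathcal F_t$ depends only on $U_t$.

It remains to check that $(X_{t+1},U_{t+1})$ is a function of $(\mathcal G_t,U_t)$. This is clear for $X_{t+1}$. An open path counted by $U_{t+1}$ runs down the path to leaf $t+1$, and either reaches that leaf or enters some $F_j$. Its existence and its spin are thus determined by $\mathcal G_t$ and $U_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
Let $0<d\rho<1$. By Lemma~\ref{lem:perc}, $U_t$ is the memory of an exact sampler that ignores its context. Define the weight $|U|=\sum_{j:U(j)\ne*}j$. For fixed $t$, the events $U_t(j)\ne*$ involve disjoint sets of edges and have probabilities at most $(d\rho)^j$. Hence
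\[
\E\,(d\rho)^{-|U_t|/2}\le\prod_{j\ge1}\big(1+(d\rho)^{j/2}\big)<\infty.
\]
By Markov's inequality and a union bound, $\Pr(\max_t|U_t|>Ch)\le1/n$ for a suitable constant $C$. Reset the memory to $(*,\dots,*)$ whenever its weight would exceed $Ch$. This changes the output law by at most $1/n$ in total variation.

We count the remaining states by the usual generating-function bound for partitions. For every $s>0$, their number is at most
\[
e^{sCh}\prod_{j\ge1}(1+qe^{-sj})\le\exp(sCh+q/s).
\]
Taking $s=h^{-1/2}$ gives $\exp(O(\sqrt h))$ states, which proves the upper bound.

For the lower bound, let the channel be arbitrary. Choose $a\in(0,1]$ with $|\rho|^{20a}\ge d^{-1/2}$, and take $w=\lceil\sqrt h\rceil$ and $r=\lfloor a\sqrt h\rfloor$. Then $H\le5\sqrt h$. Since $\chi_H\ge\rho^{2H}$ by Lemma~\ref{lem:chi},
\[
\tfrac12d^{h-H-2}(c_0\chi_H)^{2r}\ge n\,e^{-O(\sqrt h)}\,|\rho|^{20ah}\ge n^{1/2-o(1)}.
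\]
By Theorem~\ref{thm:main}, every sampler with $k\le d^{\sqrt h}$ and fewer than $q^r$ states has total variation error $1-o(1)$. Thus $\mathsf m_\delta(n,k)\ge r\log_2q$ for large $h$.
\end{proof}

\end{document}
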